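# A Short Error Analysis for Langevin-based Sampling via Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Jiao, Steidl, Wald, Yang and Zhang proved Wasserstein-2 error bounds for a sampler that integrates a probability flow ODE and computes both its initial state and its velocity by Langevin Monte Carlo. We give a short proof of these bounds for both of their integrators, including the guarantees for the two Langevin components. The main step writes the acceleration of a trajectory as the conditional expectation of a bounded matrix applied to a standard Gaussian vector. Jensen's inequality and one Euler recursion then give the error bound. The initialization is handled by a one-step entropy inequality. The constants are explicit, and the discretization error no longer diverges as the stopping time tends to one.

**Keywords:** stochastic interpolants, Langevin Monte Carlo, Wasserstein distance, Euler method, hypercontractivity

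## 1 Introduction

Drawing samples from a density known up to a constant is a basic task in statistics and physics. Local Markov chains perform it slowly when the density has well-separated modes. One remedy is to smooth the target with Gaussian noise, sample the smoothed law, and remove the noise gradually. The drift needed for the last stage is a conditional expectation, which an inner Langevin chain can estimate [13, 16].

Duan et al. [9] apply this strategy to the probability flow ODE of the linear stochastic interpolant [2]. For a Gaussian convolution of a compactly supported measure, their main results [9, Theorems 6.5 and 6.6] bound the Wasserstein-2 error by four terms: early stopping, initialization, time discretization and velocity estimation. The velocity estimator need not be continuous.

Most of their proof is spent on two points. For the discretization, they differentiate the continuity equation to bound the time derivative of the score. This brings in second derivatives of the velocity and an expansion of third conditional moments. Three further lemmas transfer the bound to trajectories, and each integrator receives its own recursion. For the initialization, they analyze the Fokker–Planck equation of an interpolated chain, following [24], and invoke the log-Sobolev inequality for mixtures [6] and the Otto–Villani theorem.

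The closest related analyses concern learned velocities, which they assume to be Lipschitz. Ding et al. [8] and Beyler and Bach [4] treat the same class of targets. The latter obtain a local Euler error of order $\sqrt d\,h^2$ from conditional moments that arise in the space and time derivatives of the score. Stéphanovitch [21] proves separate space and time Lipschitz estimates for a larger class of targets. The acceleration of the flow is also known in Eulerian form, through the divergence of a density-weighted conditional covariance [18, 23].

In this work, we differentiate the posterior weights once, directly along a trajectory. The noise that accounts for the current position, given a latent value $y$, moves with velocity proportional to the posterior mean minus $y$. This gives a form of the acceleration whose $L^2$ norm can be read off.

### 1.1 Contributions

(i) We derive this acceleration formula (Proposition 3.1). It replaces the estimates on time derivatives of the score and the denoiser, the second derivatives of the velocity, and the moment bound for the trajectories.

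(ii) We treat both integrators by one recursion (Theorem 4.4). The result implies the two main theorems of [9] (Corollary 4.5). Its proof uses only calculus and elementary properties of $W_2$.

(iii) We prove the guarantees for both Langevin components, so no result of [9] is assumed. For the initialization, a short duality argument replaces the Fokker–Planck analysis, and the flow itself supplies the functional inequalities.

Several ingredients are known. The covariance formula for the Jacobian appears in [8, 9, 12]. The recursion is the classical argument for Euler's method [15], with the estimation error evaluated at the numerical iterate as in [9, 11]. The coupling for the inner chain is Dalalyan's [7], and the accompanying variance bounds are those of [9]. The Lipschitz bound for the flow map is due to Mikulincer and Shenfeld [19, Theorem 2]. Lemma B.1 adds a perturbation term to the known passage from hypercontractivity to entropy contraction [1, 5, 20]. The subsequent use of Talagrand's inequality comes from [24].

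### 1.2 Organization

Section 2 fixes notation and states the classical facts we use. Section 3 describes the sampler and the regularity of the exact flow. Section 4 states the error bounds, and Section 5 concludes. The proofs are in the appendices. Theorem 4.4 needs only Appendices A and B.3.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$, $\gamma=\mathcal N(0,I_d)$ and $\log_+x=\log\max\{x,1\}$. The symbol $\lesssim$ hides an absolute constant. We identify measures with their densities, and denote the Wasserstein-2 distance and the Kullback–Leibler divergence by $W_2$ and $\mathrm{KL}$. A probability measure $\pi$ satisfies $\mathrm{LSI}(C)$ if
$$\mathrm{Ent}_\pi(f^2)\le 2C\int|\nabla f|^2\,d\pi$$
for all bounded, smooth, Lipschitz $f$.

Let $\pi$ be a smooth positive density with finite second moment whose score $s=\nabla\log\pi$ is $\Lambda$-Lipschitz. The Langevin diffusion $dZ_r=s(Z_r)\,dr+\sqrt2\,dB_r$ preserves $\pi$, and we denote its semigroup by $P_r$. Integration by parts gives
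$$\int|s|^2\,d\pi=-\int\nabla\cdot s\,d\pi\le\Lambda d.\tag{2.1}$$

The following classical facts are used only for the initialization.

**Theorem 2.1.**

(i) (Gross [14], Talagrand [22].) The measure $\gamma$ satisfies $\mathrm{LSI}(1)$, and $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu,\gamma)$ for every $\mu$.

(ii) (Donsker–Varadhan; see [10, Lemma 1.4.3].) With the supremum over bounded measurable $f$,
$$\mathrm{KL}(\mu,\nu)=\sup_f\Big\{\int f\,d\mu-\log\int e^f\,d\nu\Big\}.$$

(iii) (Gross; see [3, Theorem 5.2.3].) If $\pi$ satisfies $\mathrm{LSI}(C)$, then $\|P_\tau g\|_{L^q(\pi)}\le\|g\|_{L^2(\pi)}$ for $q=1+e^{2\tau/C}$.

(iv) (Girsanov; see [17, Section 3.5].) For $x,w\in\mathbb R^d$,
$$\mathrm{KL}\big(\mathcal N(x+\tau w,2\tau I_d),P_\tau(x,\cdot)\big)\le\frac14\int_0^\tau\mathbb E\big|w-s(x+rw+\sqrt2B_r)\big|^2dr.$$

The right side of (iv) is the divergence between the two path laws. Girsanov's theorem applies because both drifts grow at most linearly.

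## 3 Sampling via Stochastic Interpolants

The following assumption, that of [9], is in force throughout.

**Assumption 1.** The target is the law of $X_1=Y+\sigma\Xi_1$, where $|Y|\le R$, $\sigma\in(0,1)$, and $\Xi_1\sim\gamma$ is independent of $Y$.

Let $X_0\sim\gamma$ be independent of $(Y,\Xi_1)$, and let $p_t$ be the law of $X_t=tX_1+(1-t)X_0$. Define
$$u(t,x)=\mathbb E[X_1-X_0\mid X_t=x],\qquad D(t,x)=\mathbb E[X_1\mid X_t=x],$$
$$F(t,x)=(1-t)\,\mathbb E[\nabla\log p_1(X_1)\mid X_t=x].$$
For $0<t<1$ these satisfy the following known relations, which we check in Appendix A:
$$u=\frac{D-x}{1-t}=\frac xt+\frac F{t^2},\qquad\nabla\log p_t=\frac{tu-x}{1-t}.\tag{3.1}$$
The next two subsections recall the sampler of [9].

### 3.1 Velocity field estimators

The law of $X_1$ given $X_t=x$ is
$$\rho(z)\propto p_1(z)\exp\Big(-\frac{|x-tz|^2}{2(1-t)^2}\Big).$$
Starting from a law $\rho_0$, run $n$ independent copies of the chain
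$$\bar Z_{k+1}=\bar Z_k+\eta\nabla\log\rho(\bar Z_k)+\sqrt{2\eta}\,N_k$$
for $K$ steps. Here and below, the noise vectors $N_k$ are independent and standard Gaussian. Set
$$\widehat D=\frac1n\sum_{i=1}^n\bar Z_K^i,\qquad\widehat F=\frac{1-t}n\sum_{i=1}^n\nabla\log p_1(\bar Z_K^i).$$
The *vanilla* and *stable* velocity estimators are $\widehat U=(\widehat D-x)/(1-t)$ and $\widehat U_{\rm stab}=x/t+\widehat F/t^2$.

### 3.2 Computation of the flow ODE

Fix $0<T_0<T<1$, where $T$ is the stopping time $T_{\rm end}$ of [9]. The initial particle is $\widehat X_{T_0}=V_L$, where $V_0\sim\gamma$ and
$$V_{\ell+1}=V_\ell+\tau\widehat S_\ell(V_\ell)+\sqrt{2\tau}\,N_\ell,\qquad\widehat S_\ell(x)=\frac{T_0\widehat U(T_0,x)-x}{1-T_0}.\tag{3.2}$$
Let $h=(T-T_0)/M$ and $t_m=T_0+mh$. For $m=0,\dots,M-1$, the vanilla and stable integrators apply, respectively,
$$x\mapsto\frac{1-t_{m+1}}{1-t_m}x+\frac h{1-t_m}\widehat D(t_m,x),\qquad x\mapsto\frac{t_{m+1}}{t_m}x+\frac{t_m+t_{m+1}}{2t_m^2t_{m+1}}h\widehat F(t_m,x).\tag{3.3}$$
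The last iterate is divided by $T$. We call the resulting laws $\widehat p$ and $\widehat p_{\rm stab}$.

Each call to an estimator is a measurable function of $x$ and of freshly drawn random numbers. As in [9], laws of iterates are taken conditionally on these numbers, and $\mathbb E$ in front of $W_2$ or $\mathrm{KL}$ averages over them. Both functionals are weakly lower semicontinuous, hence measurable. The law $\mu$ of the current iterate depends only on earlier calls. If the current call estimates $g$ by $\widehat g$, Fubini's theorem therefore gives
$$\mathbb E\int|\widehat g-g|^2\,d\mu\le\sup_x\mathbb E|\widehat g(x)-g(x)|^2.\tag{3.4}$$
The proofs in [9] rely on the same step.

### 3.3 Regularity of the flow ODE

Put
$$\zeta_t=\sqrt{\sigma^2t^2+(1-t)^2},\qquad\Xi_t=\frac{X_t-tY}{\zeta_t}\sim\gamma.$$
Let $\bar y(t,x)$ and $\Sigma(t,x)$ be the mean and covariance of $Y$ given $X_t=x$. Dots denote time derivatives.

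**Proposition 3.1 (Jacobian and acceleration).**

(i) The field $u$ is smooth on $[0,1]\times\mathbb R^d$, and
$$\nabla u=\frac{\dot\zeta_t}{\zeta_t}I_d+\frac{t(1-t)}{\zeta_t^4}\Sigma,\qquad0\preceq\Sigma\preceq R^2I_d.\tag{3.5}$$
The flow $\dot\psi_t=u(t,\psi_t)$, $\psi_0=\mathrm{id}$, consists of diffeomorphisms with $(\psi_t)_\sharp\gamma=p_t$.

(ii) Every trajectory $x_t=\psi_t(x_0)$ satisfies
$$\ddot x_t=\mathbb E\bigg[\Big(\frac{\sigma^2}{\zeta_t^3}I_d+\frac{(1-t)^2}{\zeta_t^5}(Y-\bar y)(Y-\bar y)^\top\Big)\Xi_t\ \bigg|\ X_t=x_t\bigg].\tag{3.6}$$
Consequently,
$$\int_0^1\|\ddot\psi_t(X_0)\|_{L^2}\,dt\le H\sqrt d,\qquad H:=2+\frac{8R^2}{\sigma^2}.\tag{3.7}$$

From now on, $G$ is any uniform upper bound for $\|\nabla u\|_{\rm op}$. By (3.5), it can be chosen to depend only on $R$ and $\sigma$. In particular, the constant $G$ of [9] is admissible.

## 4 Non-Asymptotic Convergence Rates

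We first state how to reach prescribed accuracies in the two Langevin components, and then how these errors pass through the flow. The proofs are in Appendix B.

### 4.1 Error bounds for velocity estimation

Define
$$\bar\beta_t=\frac{t^2}{(1-t)^2}+\frac1{\sigma^2},\qquad\beta_t=\bar\beta_t-\frac{R^2}{\sigma^4},\qquad T^*=\inf\{t\in(0,1):\beta_t>0\}.$$
Each estimator has a Lipschitz constant $a$ and a variance bound $v_t$:
$$\begin{aligned}
&\text{vanilla:}&a&=1,&v_t&=\frac{(1-t)^4R^2}{\zeta_t^4}+\frac{d\sigma^2(1-t)^2}{\zeta_t^2},\\
&\text{stable:}&a&=\frac{\sigma^2+R^2}{\sigma^4},&v_t&=\frac{t^4R^2}{\zeta_t^4}+\frac{d(1-t)^2}{\sigma^2\zeta_t^2}.
\end{aligned}$$

**Lemma 4.1 (Velocity estimation).** Let $t\in(T^*,1)$, $x\in\mathbb R^d$ and $\delta>0$. Suppose that
$$n\ge\frac{v_t}{\delta^2},\qquad\eta\le\min\Big\{\frac1{\bar\beta_t},\frac{\beta_t^2\delta^2}{a^2d\bar\beta_t^2}\Big\},\qquad K\ge\frac1{\beta_t\eta}\log_+\frac{aW_2(\rho_0,\rho)}\delta.$$
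Then, at $(t,x)$, we have $\|\widehat D-D\|_{L^2}\le5\delta$ in the vanilla case and $\|\widehat F-F\|_{L^2}\le5(1-t)\delta$ in the stable case.

If $\rho_0$ is random, as with importance resampling, the lemma applies conditionally on $\rho_0$.

**Remark 4.2.** These are the parameter choices of [9, Lemmas 6.1 and 6.2], with the stability condition $\eta\le1/\bar\beta_t$ made explicit. Those lemmas do not list it, but the Langevin theorem quoted in their proofs assumes the stronger condition $\eta\ll\beta_t/\bar\beta_t^2$. Some such restriction is necessary: for $Y=0$, each step multiplies the error of the mean by $1-\eta\bar\beta_t$, and $\bar\beta_t\to\infty$ as $t\to1$.

### 4.2 Error bounds for flow initialization

**Lemma 4.3 (Flow initialization).** Let
$$C\ge\exp\big(T_0^2R^2/\zeta_{T_0}^2\big),\qquad\Lambda=\frac{G+1}{1-T_0},\qquad\tau\le\frac1{4C\Lambda^2}.$$
Suppose that the estimator used in (3.2) satisfies $\mathbb E|\widehat D(T_0,x)-D(T_0,x)|^2\le\delta_0^2$ for all $x$. Then
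$$\mathbb E\,W_2^2(p_{\widehat X_{T_0}},p_{T_0})\le2Ce^{-L\tau/(2C)}\mathrm{KL}(\gamma,p_{T_0})+8C^2\Big(\frac{T_0^2\delta_0^2}{(1-T_0)^4}+\Lambda^2d\tau\Big).$$
In particular, for $\kappa\in(0,1)$ the left side is $\lesssim\kappa^2$ if
$$\delta_0^2\lesssim\frac{(1-T_0)^4\kappa^2}{C^2T_0^2},\qquad\tau\le\frac{\kappa^2}{4C^2\Lambda^2d},\qquad L\ge\frac{2C}\tau\log_+\frac{C\,\mathrm{KL}(\gamma,p_{T_0})}{\kappa^2}.$$

The value $C=6\exp(8T_0^2R^2/\zeta_{T_0}^2)$ gives, up to absolute constants, the parameters derived in the proof of [9, Lemma 6.4]. The lemma also permits an exponent eight times smaller.

### 4.3 Main results

The next theorem holds for any initialization and any estimators with the stated accuracies.

**Theorem 4.4 (Flow ODEs with vanilla or stable velocity estimation).** Let $0<T_0<T<1$, and suppose that $\mathbb E\,W_2^2(p_{\widehat X_{T_0}},p_{T_0})\le\kappa^2$.

(i) If $\mathbb E|\widehat D(t_m,x)-D(t_m,x)|^2\le\delta^2$ for all $m<M$ and all $x$, then
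$$\big(\mathbb E\,W_2^2(p_1,\widehat p)\big)^{1/2}\le\frac{(1-T)\sqrt d}T+\frac{e^{G(T-T_0)}}T\Big(\kappa+H\sqrt d\,h+\delta\log\frac{1-T_0}{1-T}\Big).$$

(ii) If $\mathbb E|\widehat F(t_m,x)-F(t_m,x)|^2\le\delta^2$ for all $m<M$ and all $x$, then, with $G'=\max\{G,1/T_0\}$,
$$\big(\mathbb E\,W_2^2(p_1,\widehat p_{\rm stab})\big)^{1/2}\le\frac{(1-T)\sqrt d}T+\frac{e^{G'(T-T_0)}}T\Big(\kappa+\Big(H+\frac1{2T_0}\Big)\sqrt d\,h+\frac{T-T_0}{T_0^2}\delta\Big).$$

**Corollary 4.5 ([9, Theorems 6.5 and 6.6]).** Let $T^*<T_0<T<1$, and let $\delta$ and $\kappa$ be the accuracies in Lemmas 4.1 and 4.3. Then
$$\mathbb E\,W_2^2(p_1,\widehat p)\lesssim\frac{d(1-T)^2}{T^2}+\frac{e^{2G(T-T_0)}}{T^2}\bigg[\kappa^2+\frac{H^2}{T_0^4}\frac{d+R^2+1}{(1-T)^2}h^2+\frac{(T-T_0)^2\delta^2}{(1-T_0)(1-T)}\bigg]$$
and
$$\mathbb E\,W_2^2(p_1,\widehat p_{\rm stab})\lesssim\frac{d(1-T)^2}{T^2}+e^{2(G+2/T_0)(T-T_0)}\bigg[\frac{\kappa^2}{T^2}+\frac{(H+1)^2}{T_0^6}\frac{d+R^2+1}{(1-T)^2}h^2+\frac{(T-T_0)^2\delta^2}{T^2T_0^4}\bigg].$$

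The constants called $H$ and $V$ in [9] can thus be taken to be $2+8R^2/\sigma^2$ and $3+8R^2/\sigma^2$. Theorem 4.4 shows that the factor $(1-T)^{-2}$ can be dropped from both discretization terms, and the factor $T_0^{-4}$ from the first. It also shows that the vanilla estimation error is amplified only logarithmically as $T\to1$.

## 5 Conclusions

The error bounds of [9] rest on two derivatives of one posterior mean. The spatial derivative gives the stability of the integrators, the log-concavity needed by the inner chains, and the functional inequalities needed by the initialization. The derivative along a trajectory gives the discretization error. We have not addressed the restriction $T_0>T^*$, which enters only through the inner chains, or the preconditioned samplers of [9].

## A Proofs of Section 3

Write $\zeta=\zeta_t$. From $\zeta^2=\sigma^2t^2+(1-t)^2$ we obtain
$$\frac\sigma{\sqrt2}\le\zeta\le1,\qquad b:=1-\frac{t\dot\zeta}\zeta=\frac{1-t}{\zeta^2},\qquad\ddot\zeta=\frac{\sigma^2}{\zeta^3}.\tag{A.1}$$
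The vectors
$$\Xi_t=\frac{t\sigma\Xi_1+(1-t)X_0}\zeta,\qquad\Xi'_t=\frac{(1-t)\Xi_1-t\sigma X_0}\zeta$$
are an orthogonal transformation of $(\Xi_1,X_0)$. Hence they are standard Gaussian, $Y,\Xi_t,\Xi_t'$ are independent, and
$$X_t=tY+\zeta\Xi_t,\qquad\Xi_1=\frac{t\sigma\Xi_t+(1-t)\Xi_t'}\zeta,\qquad X_1-X_0=Y+\dot\zeta\,\Xi_t+\frac\sigma\zeta\Xi_t'.\tag{A.2}$$

Put $\xi=(x-ty)/\zeta$. Given $X_t=x$, the law of $Y$ is proportional to $e^{-|\xi|^2/2}p_Y(dy)$. Write $\langle\cdot\rangle$ for averages under this law, so that $\bar y=\langle y\rangle$, and set $\bar\xi=\langle\xi\rangle=(x-t\bar y)/\zeta$. By (A.2), and by differentiating $p_t(x)\propto\int e^{-|\xi|^2/2}p_Y(dy)$,
$$u=\bar y+\dot\zeta\bar\xi=\frac{\dot\zeta}\zeta x+b\bar y,\qquad\nabla\log p_t=-\frac{\bar\xi}\zeta.\tag{A.3}$$
Since $Y$ is bounded, $\bar y$ is smooth in $(t,x)$. For any first-order derivative $\partial$ in $(t,x)$, taken at fixed $y$, the quotient rule gives
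$$\partial\bar y=-\big\langle(y-\bar y)\,(\partial\xi)^\top\xi\big\rangle.\tag{A.4}$$
All conditional expectations given $X_t=x$ that occur below are continuous in $x$. Relations between them therefore hold for every $x$.

**Proof of (3.1).** The formula involving $D$ follows from $X_1-X_t=(1-t)(X_1-X_0)$. By (A.1) and (A.3),
$$tu-x=-b\zeta\bar\xi=(1-t)\nabla\log p_t.$$
Next, (A.3) at $t=1$ and the independence of $X_0$ give
$$\nabla\log p_1(X_1)=-\mathbb E[\Xi_1/\sigma\mid X_0,X_1].\tag{A.5}$$
Conditioning on $X_t=x$ and using (A.2), we find $F=-t(1-t)\bar\xi/\zeta=t(tu-x)$. ∎

**Proof of Proposition 3.1.** (i) Spatial derivatives in (A.4) give
$$\nabla\bar y=-\zeta^{-1}\langle(y-\bar y)\xi^\top\rangle=t\zeta^{-2}\Sigma.$$
Together with (A.3) and $|Y|\le R$, this proves (3.5), as well as
$$\nabla^2\log p_1=-\sigma^{-2}I_d+\sigma^{-4}\Sigma(1,\cdot).\tag{A.6}$$
As $u$ is smooth with bounded Jacobian, it generates a smooth flow of diffeomorphisms on $[0,1]$. For $f\in C_c^\infty(\mathbb R^d)$, the function $g(t,\cdot)=f\circ\psi_t^{-1}$ is compactly supported and solves $\partial_tg+u\cdot\nabla g=0$. Conditioning on $X_t$ gives
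$$\frac d{dt}\mathbb E\,g(t,X_t)=\mathbb E\big[\partial_tg(t,X_t)+(X_1-X_0)\cdot\nabla g(t,X_t)\big]=0.$$
Hence $\psi_t^{-1}(X_t)\sim\gamma$.

(ii) Let $x=x_t$ follow the flow, so that $\dot x=\bar y+\dot\zeta\bar\xi$. Differentiating $x=ty+\zeta\xi$ at fixed $y$ gives
$$\zeta\dot\xi=(\bar y-y)+\dot\zeta(\bar\xi-\xi)=-b\,(y-\bar y).$$
Thus (A.4) becomes
$$\dot{\bar y}=\frac b\zeta\big\langle(y-\bar y)(y-\bar y)^\top\xi\big\rangle.$$
Differentiating $x=t\bar y+\zeta\bar\xi$ gives $t\dot{\bar y}+\zeta\dot{\bar\xi}=0$. Therefore
$$\ddot x=\dot{\bar y}+\dot\zeta\,\dot{\bar\xi}+\ddot\zeta\,\bar\xi=b\,\dot{\bar y}+\ddot\zeta\,\bar\xi,$$
which is (3.6) by (A.1).

Since $1-t\le\zeta$ and $|Y-\bar y|\le2R$, the matrix in (3.6) has norm at most $(\sigma^2+4R^2)/\zeta^3=H\ddot\zeta/2$. As $\psi_t(X_0)$ has the law of $X_t$, Jensen's inequality yields
$$\|\ddot\psi_t(X_0)\|_{L^2}\le\tfrac12H\ddot\zeta_t\|\Xi_t\|_{L^2}=\tfrac12H\ddot\zeta_t\sqrt d.$$
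Finally, $\int_0^1\ddot\zeta_t\,dt=\dot\zeta_1-\dot\zeta_0=\sigma+1\le2$. ∎

## B Proofs of Section 4

### B.1 Velocity estimation

**Proof of Lemma 4.1.** By (A.6),
$$\beta_tI_d\preceq-\nabla^2\log\rho\preceq\bar\beta_tI_d.$$
Since $\eta\le1/\bar\beta_t$, the map $z\mapsto z+\eta\nabla\log\rho(z)$ is $(1-\beta_t\eta)$-Lipschitz. One step of the chain therefore contracts $W_2$ by this factor.

Let $Z_r$ be the stationary Langevin diffusion for $\rho$. For $r\le\eta$, (2.1) gives
$$\|Z_r-Z_0\|_{L^2}\le r\sqrt{\bar\beta_td}+\sqrt{2dr}\le3\sqrt{d\eta}.$$
A step from $Z_0$ that uses the same Brownian increment thus differs from $Z_\eta$ by at most $3\bar\beta_t\eta\sqrt{d\eta}$ in $L^2$. Writing $\rho_k$ for the law of $\bar Z_k$, we obtain
$$W_2(\rho_{k+1},\rho)\le(1-\beta_t\eta)W_2(\rho_k,\rho)+3\bar\beta_t\eta\sqrt{d\eta},$$
and hence
$$W_2(\rho_K,\rho)\le e^{-\beta_t\eta K}W_2(\rho_0,\rho)+\frac{3\bar\beta_t}{\beta_t}\sqrt{d\eta}\le\frac{4\delta}a.$$

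Let $f(z)=z$ in the vanilla case and $f=\nabla\log p_1$ in the stable case. By (A.6), $f$ is $a$-Lipschitz. Given $X_t=x$, (A.2) shows that, up to additive constants, $X_1$ and $\Xi_1/\sigma$ equal
$$\frac{(1-t)^2}{\zeta^2}Y+\frac{\sigma(1-t)}\zeta\Xi_t'\qquad\text{and}\qquad-\frac{t^2}{\zeta^2}Y+\frac{1-t}{\sigma\zeta}\Xi_t',$$
where $\Xi'_t$ remains standard Gaussian and independent of $Y$. It follows that $\operatorname{tr}\operatorname{Cov}_\rho(f)\le v_t$. In the stable case this also uses (A.5) and conditional Jensen.

Couple each $\bar Z_K^i$ optimally with a sample from $\rho$, independently over $i$. Then
$$\Big\|\frac1n\sum_{i=1}^nf(\bar Z_K^i)-\int f\,d\rho\Big\|_{L^2}\le aW_2(\rho_K,\rho)+\sqrt{v_t/n}\le5\delta.\qquad∎$$

### B.2 Flow initialization

**Lemma B.1 (Perturbed entropy contraction).** Let $\pi$ be as in Section 2 and satisfy $\mathrm{LSI}(C)$. For every probability measure $\mu$ and every Markov kernel $Q$,
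$$\mathrm{KL}(\mu Q,\pi)\le\frac{\mathrm{KL}(\mu,\pi)}{1+\tau/C}+2\int\mathrm{KL}\big(Q(x,\cdot),P_\tau(x,\cdot)\big)\,\mu(dx).$$

*Proof.* Let $f$ be bounded and measurable, $g=P_\tau e^{f/2}$ and $q=1+e^{2\tau/C}$. Theorem 2.1(ii), applied to $f/2$ and to $q\log g$, gives
$$Qf(x)\le2\,\mathrm{KL}\big(Q(x,\cdot),P_\tau(x,\cdot)\big)+2\log g(x),$$
$$2\int\log g\,d\mu\le\frac2q\mathrm{KL}(\mu,\pi)+2\log\|g\|_{L^q(\pi)}.$$
By Theorem 2.1(iii), the last term is at most $\log\int e^f\,d\pi$. Integrate the first inequality against $\mu$, insert the second, subtract $\log\int e^f\,d\pi$, and take the supremum over $f$. The claim follows because $q/2\ge1+\tau/C$. ∎

**Proof of Lemma 4.3.** Let $\pi=p_{T_0}$ and $s=\nabla\log\pi$. By (3.1), $s$ is $\Lambda$-Lipschitz, and
$$\sup_x\|\widehat S_\ell(x)-s(x)\|_{L^2}\le\varepsilon:=\frac{T_0\delta_0}{(1-T_0)^2}.$$

*Step 1. Functional inequalities.* By (3.5), the largest eigenvalue of the symmetric matrix $\nabla u$ is at most
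$$\frac{\dot\zeta}\zeta+\frac{R^2t(1-t)}{\zeta^4}=\frac d{dt}\Big(\log\zeta+\frac{R^2t^2}{2\zeta^2}\Big).$$
Grönwall's lemma and $\zeta\le\zeta_0=1$ show that $\psi_{T_0}$ is $\sqrt C$-Lipschitz. It pushes $\gamma$ to $\pi$ and, being a diffeomorphism, preserves $\mathrm{KL}$. Applying Theorem 2.1(i) to $f\circ\psi_{T_0}$ and to $(\psi_{T_0}^{-1})_\sharp\mu$, we find that $\pi$ satisfies $\mathrm{LSI}(C)$ and
$$W_2^2(\mu,\pi)\le2C\,\mathrm{KL}(\mu,\pi)\quad\text{for all }\mu.\tag{B.1}$$

*Step 2. Recursion.* Let $\mu_\ell$ be the law of $V_\ell$ and $k_\ell=\mathbb E\,\mathrm{KL}(\mu_\ell,\pi)$. Here $k_0<\infty$, since $|\log\pi|$ grows at most quadratically. We have $\mu_{\ell+1}=\mu_\ell Q$, where $Q(x,\cdot)=\mathcal N(x+\tau w,2\tau I_d)$ and $w=\widehat S_\ell(x)$. The integrand in Theorem 2.1(iv) is at most $2|w-s(x)|^2+2\Lambda^2(r^2|w|^2+2dr)$, so
$$2\,\mathrm{KL}\big(Q(x,\cdot),P_\tau(x,\cdot)\big)\le\tau|w-s(x)|^2+\Lambda^2d\tau^2+\tfrac13\Lambda^2\tau^3|w|^2.$$
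Moreover,
$$\|\widehat S_\ell\|_{L^2(\mu_\ell)}\le\|\widehat S_\ell-s\|_{L^2(\mu_\ell)}+\|s\|_{L^2(\pi)}+\Lambda W_2(\mu_\ell,\pi).$$
By (3.4), (2.1) and (B.1), this implies
$$\tfrac13\,\mathbb E\|\widehat S_\ell\|_{L^2(\mu_\ell)}^2\le\varepsilon^2+\Lambda d+2C\Lambda^2k_\ell.$$
Since $C,\Lambda\ge1$, the step size condition gives $\Lambda\tau\le1/4$, $\tau/C\le1/4$ and $2C\Lambda^4\tau^3\le\tau/(8C)$. Lemma B.1 now yields
$$\begin{aligned}
k_{\ell+1}&\le\Big(\frac1{1+\tau/C}+2C\Lambda^4\tau^3\Big)k_\ell+\tau(1+\Lambda^2\tau^2)\varepsilon^2+(1+\Lambda\tau)\Lambda^2d\tau^2\\
&\le\Big(1-\frac\tau{2C}\Big)k_\ell+2\tau(\varepsilon^2+\Lambda^2d\tau).
\end{aligned}$$
Hence $k_L\le e^{-L\tau/(2C)}k_0+4C(\varepsilon^2+\Lambda^2d\tau)$, and (B.1) completes the proof. ∎

### B.3 Main results

**Proof of Theorem 4.4.** Both maps in (3.3) have the form
$$\widehat\Phi_m(x)=x+h\Big(\theta_m\widehat u(t_m,x)+(1-\theta_m)\frac x{t_m}\Big),\qquad\theta_m\in[0,1].$$
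Let $\Phi_m$ be the same map with $u$ in place of $\widehat u$. Then $\Phi_m$ is $(1+\lambda h)$-Lipschitz, and (3.1) gives $\sup_x\|\widehat u(t_m,x)-u(t_m,x)\|_{L^2}\le\varepsilon_m$, with the following values.

| | $\widehat u$ | $\theta_m$ | $\lambda$ | $\varepsilon_m$ |
|---|---|---|---|---|
| vanilla | $\widehat U$ | $1$ | $G$ | $\delta/(1-t_m)$ |
| stable | $\widehat U_{\rm stab}$ | $1-h/(2t_{m+1})$ | $G'$ | $\delta/T_0^2$ |

Let $\nu_m$ be the law of the $m$th iterate, and put
$$e_m=\big(\mathbb E\,W_2^2(\nu_m,p_{t_m})\big)^{1/2},\qquad\Delta_m=W_2\big((\Phi_m)_\sharp p_{t_m},p_{t_{m+1}}\big).$$
Pass from $\nu_{m+1}=(\widehat\Phi_m)_\sharp\nu_m$ to $p_{t_{m+1}}$ through $(\Phi_m)_\sharp\nu_m$ and $(\Phi_m)_\sharp p_{t_m}$. The triangle inequality, Minkowski's inequality and (3.4) give
$$e_{m+1}\le h\varepsilon_m+(1+\lambda h)e_m+\Delta_m.$$
Therefore
$$e_M\le e^{\lambda(T-T_0)}\Big(\kappa+\sum_{m<M}\Delta_m+h\sum_{m<M}\varepsilon_m\Big).\tag{B.2}$$

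To bound $\Delta_m$, couple the two laws through $x_t=\psi_t(X_0)$. Taylor's formula gives
$$x_{t_{m+1}}-\Phi_m(x_{t_m})=\int_{t_m}^{t_{m+1}}(t_{m+1}-t)\,\ddot x_t\,dt-h(1-\theta_m)\Big(\frac{x_{t_m}}{t_m}-u(t_m,x_{t_m})\Big).$$
By (3.7), the $L^2$ norms of the integrals sum to at most $H\sqrt d\,h$. The last term vanishes in the vanilla case. In the stable case, the identity $x/t-u(t,x)=\mathbb E[X_0\mid X_t=x]/t$ bounds its $L^2$ norm by
$$\frac{h^2\sqrt d}{2t_mt_{m+1}}=\frac{h\sqrt d}2\Big(\frac1{t_m}-\frac1{t_{m+1}}\Big).$$
These bounds sum to at most $h\sqrt d/(2T_0)$.

In the vanilla case,
$$h\sum_{m<M}\varepsilon_m\le\delta\int_{T_0}^T\frac{dt}{1-t}=\delta\log\frac{1-T_0}{1-T}.$$
In the stable case, this sum equals $(T-T_0)\delta/T_0^2$.

Finally, $X_T/T=X_1+(1-T)X_0/T$. The root mean square $W_2$ error of the output is therefore at most $(1-T)\sqrt d/T+e_M/T$. Inserting (B.2) proves both assertions. ∎

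**Proof of Corollary 4.5.** Lemmas 4.1 and 4.3 supply the hypotheses of Theorem 4.4, with $\delta$ and $\kappa$ multiplied by absolute constants. Square the two bounds of the theorem. The Cauchy–Schwarz inequality gives
$$\Big(\int_{T_0}^T\frac{dt}{1-t}\Big)^2\le(T-T_0)\int_{T_0}^T\frac{dt}{(1-t)^2}=\frac{(T-T_0)^2}{(1-T_0)(1-T)}.$$
The remaining terms are bounded using $0<T_0<T<1$ and
$$d\le\frac{d+R^2+1}{(1-T)^2},\qquad G'\le G+\frac2{T_0},\qquad\frac1T\Big(H+\frac1{2T_0}\Big)\le\frac{H+1}{T_0^3}.\qquad∎$$
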